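# Approximating Envy-Free Welfare under Leontief Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing welfare over the envy-free allocations of indivisible goods is known to be hard under Leontief preferences. The known reductions, however, encode packing problems and work equally well if envy is ignored. We ask what envy-freeness itself adds to the difficulty. For $n$ agents and $m$ types of goods, we achieve welfare $\mathrm{OPT}/2-n$ in polynomial time, and prove that achieving $(1/2+\epsilon)\mathrm{OPT}-\mathrm{poly}(n,m)$ is NP-hard. Without the fairness constraint, the corresponding factor is $1$. If envy of up to $c$ tasks is tolerated, it is exactly $(c+1)/(c+2)$. For every fixed $m$, we give a $(1/2-\epsilon)$-approximation with no additive loss. Under the Small Set Expansion Hypothesis, every constant above $1/2$ is NP-hard for some fixed $m$. Exact optimization is strongly NP-hard already for four goods. All results hold for partial allocations. They hold for complete allocations when some good is demanded by everyone and every agent demands at least two goods.

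## 1 Introduction

Suppose that a cluster with $23$ GPUs, $128$ cores and $32$ memory blocks is shared by an inference team and two training teams. Each team runs identical tasks, and values a bundle by the number of tasks that fit into it. These are *Leontief preferences*. The operator wants to run as many tasks as possible, but no team may prefer another team's bundle to its own.

**Example 1.** The demands per task are as follows.

| | GPUs | cores | memory |
|---|---|---|---|
| Team $A$ (inference) | 1 | 4 | 1 |
| Team $B$ (training) | 8 | 24 | 6 |
| Team $C$ (training) | 8 | 32 | 4 |

The cluster can hold $23$ tasks of $A$, yet no envy-free allocation gives $A$ more than $7$. With $8$ tasks, the bundle of $A$ becomes useful to both $B$ and $C$. Each of them must then receive a task, which takes $24$ GPUs in total. With $31$ GPUs, on the other hand, the teams can run $15$, $1$ and $1$ tasks without envy.

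Thus, envy creates thresholds: an agent with small tasks can pass certain points only if agents with large tasks are served too. With many agents and goods, an algorithm has to choose which thresholds to pay for.

Inamdar, Jain and Pandey [1] introduced the problem of finding a complete envy-free allocation of maximum welfare, called LWMEFA. They proved that it is NP-hard to approximate within $n^{1-\epsilon}$, and W[1]-hard parameterized by the number $m$ of goods. Neither reduction uses the effect in Example 1: in both, the answer stays the same if envy-freeness is dropped.

Without envy-freeness, the problem is a multidimensional knapsack problem, whose hardness is of a limited kind. Rounding down a basic solution of its linear program loses at most $m$ tasks. For fixed $m$, it has a polynomial-time approximation scheme (PTAS), and an exact polynomial-time algorithm for unary input [8]. The results of [1] leave room for all three guarantees to survive under envy-freeness. We therefore ask: *how much harder does envy itself make welfare maximization?* We show that all three guarantees fail under standard complexity assumptions, and that the asymptotic loss is exactly a factor of two.

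**Our Contribution.** Call an instance *anchored* if some good is demanded by all agents and every agent demands at least two goods. For example, this holds if $m\ge2$ and all demands are positive. Our algorithms return partial allocations on arbitrary instances and complete allocations on anchored ones. All our hard instances are anchored, so the lower bounds apply to both models.

- **The asymptotic threshold.** Envy-free welfare $\mathrm{OPT}/2-n$ is achievable in polynomial time (Thm. 6). Any larger constant factor is NP-hard, even with a polynomial additive loss and unary input (Thm. 4).
- **Bounded envy and larger supplies.** The same two theorems give the threshold $(c+1)/(c+2)$ for envy-freeness up to $c$ tasks, e.g., $2/3$ for EF1. If the supply suffices to give all agents $\sigma\ge1$ tasks at once, the threshold is exactly $(\sigma+c)/(\sigma+c+1)$.
- **Hardness for a fixed number of goods.** LWMEFA is strongly NP-hard for four goods, which strengthens the W[1]-hardness of [1] to para-NP-hardness. It has no PTAS for four goods unless NP has randomized subexponential-time algorithms (Thm. 8). Under the Small Set Expansion Hypothesis, every factor above $1/2$ is NP-hard for some fixed $m$ and binary input (Thm. 10).
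- **Removing the additive loss.** For every fixed $m$, there is a polynomial-time $(1/2-\epsilon)$-approximation (Thm. 12). If $m$ is part of the input, there is a polynomial-time $1/(2m+4)$-approximation (Thm. 13).

**Related Work.** Ghodsi et al. [2] proposed Dominant Resource Fairness for divisible resources. In that model, the envy constraints on utilities are linear, so the best fair welfare is the value of a linear program. Bei et al. [4] and Lou and Luo [5] measure strategyproof mechanisms against such an optimum. Parkes et al. [3] studied indivisible tasks and envy-freeness up to one task.

Closest to our work is [1], which gives exact algorithms for LWMEFA in special cases and for several parameters. We use its integer programming formulation and its completion argument (Lemma 2). We know of no earlier approximation algorithm for LWMEFA. For additive valuations, welfare maximization under fairness constraints is studied in [6, 7].

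In Section 4.3, we view the problem as a partially ordered knapsack problem [9, 10] with several budgets. Encoding dense subgraphs by precedence constraints is a classical way to prove such problems hard [9]. Our four-good reduction combines this idea with the paired labels of [1, Theorem 8], and with the passage to incidences used by Feige [16] and Khot [12]. Our use of random stars in Section 4.2 is in the spirit of earlier reductions from small set expansion to vertex expansion and hypergraph problems [14, 15].

## 2 Preliminaries

**Problem Instance.** There are $n$ agents and $m$ goods. Good $j$ has $q_j$ identical copies, and $\mathbf q=(q_1,\dots,q_m)$. Agent $i$ has a non-zero demand vector $\mathbf d_i\in\mathbb Z_{\ge0}^m$ and *demands* the goods in $S_i=\{j:d_{ij}>0\}$. A *partial allocation* consists of bundles $\mathbf X_i\in\mathbb Z_{\ge0}^m$ with $\sum_i\mathbf X_i\le\mathbf q$. It is *complete* if equality holds. Vectors are compared coordinatewise, and numbers are in binary unless stated otherwise. For an integer $\sigma\ge1$, an instance is *$\sigma$-ample* if $\sigma\sum_i\mathbf d_i\le\mathbf q$.

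**Leontief Utility.** Agent $i$ has utility $u_i(\mathbf y)=\min_{j\in S_i}\lfloor y_j/d_{ij}\rfloor$ for a bundle $\mathbf y$. For agents $i,k$, let
$$\gamma_{ik}=\min_{j\in S_i}d_{kj}/d_{ij}.$$
This is the largest real $\gamma$ with $\gamma\mathbf d_i\le\mathbf d_k$. Consequently,
$$u_i(a\mathbf d_k)=\lfloor\gamma_{ik}a\rfloor,\qquad\gamma_{ii}=1,\qquad\gamma_{ik}\gamma_{kl}\le\gamma_{il}.\tag{1}$$

**Fairness and Welfare.** For an integer $c\ge0$, an allocation is *EF$c$* if $u_i(\mathbf X_k)\le u_i(\mathbf X_i)+c$ for all $i,k$. Thus, EF0 is envy-freeness, and EF1 is the notion used in [1, 3]. The *welfare* is $\sum_iu_i(\mathbf X_i)$. Let $\mathrm{OPT}_c$ be the maximum welfare of an EF$c$ partial allocation, and let $\mathrm{OPT}=\mathrm{OPT}_0$.

A vector $\mathbf t\in\mathbb R_{\ge0}^n$ is *affordable* if $\sum_it_i\mathbf d_i\le\mathbf q$. It is *$c$-fair* if it is integral and
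$$\gamma_{ik}t_k<t_i+c+1\quad\text{for all }i,k.$$
We say *fair* for $0$-fair, and call $\sum_it_i$ the welfare of $\mathbf t$.

The next lemma is due to [1] for $c=0$, where part (b) is their Lemma 18. Their argument works for every $c$, and we include it for the reader's convenience.

**Lemma 2.** *(a) The utility vectors of EF$c$ partial allocations are exactly the affordable $c$-fair vectors.*

*(b) Given such a vector $\mathbf t$ for an anchored instance, a complete EF$c$ allocation with utilities at least $\mathbf t$ can be found in polynomial time.*

*Proof.* A bundle of utility $t_k$ for agent $k$ contains $t_k\mathbf d_k$. Shrinking all bundles to $\mathbf y_k=t_k\mathbf d_k$ preserves the utilities and creates no envy. Together with (1), this proves (a).

For (b), we may assume $n\ge2$. For $i\ne k$, the set $A_{ik}=\{j\in S_i:y_{kj}<(t_i+c+1)d_{ij}\}$ is non-empty. It contains every $j\in S_i$ with $y_{kj}\le y_{ij}$.

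It suffices to find a good $x$ demanded by everyone, an agent $z$ holding the fewest copies of $x$, and an agent $k\ne z$ with $A_{ik}\ne\{x\}$ for all $i\neq k$. We then give the remaining copies of $x$ to $k$, and all other remaining copies to $z$. For all $i\ne h$, agent $h$ receives no further copy of some good in $A_{ih}$, so $i$ values the bundle of $h$ at most $t_i+c$.

Let $a$ be a good demanded by everyone, let $z$ hold the fewest copies of $a$, and take $b\in S_z\setminus\{a\}$. Let $p\ne z$ minimize $(y_{pb},\sum_{j\ne a}y_{pj})$ lexicographically. If $A_{ip}=\{a\}$, then $i$ has a strictly smaller pair than $p$, so $i=z$. Hence, if $A_{zp}\ne\{a\}$, we take $x=a$ and $k=p$.

Otherwise, $y_{ib}\ge y_{pb}>y_{zb}$ for all $i\ne z$. So everyone demands $b$, and $z$ holds the fewest copies of it. Take $x=b$, and let $k\ne z$ minimize $y_{ka}$. Then $a\in A_{ik}$ for all $i\notin\{z,k\}$. Also $a\in A_{zk}$, because $y_{ka}\le y_{pa}$. ∎

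By Lemma 2, it suffices to work with affordable $c$-fair vectors. On anchored instances, $\mathrm{OPT}_c$ is also the optimum over complete allocations.

## 3 Arbitrarily Many Goods

Throughout this section, $c\ge0$ and $\sigma\ge1$ are integers, and
$$\alpha=\frac{\sigma+c}{\sigma+c+1}.$$
The main case is $c=0$ and $\sigma=1$, where $\alpha=1/2$.

### 3.1 Hardness

We create one copy of the situation in Example 1 for every vertex of a hypergraph. A *worker* with small tasks can pass a threshold only if several *guards* with large tasks are served. The supplies allow this only on an independent set, i.e., a vertex set containing no hyperedge.

**Proposition 3 (Dinur et al. [11]).** *For every integer $p\ge3$ and every $\xi>0$, it is NP-hard to distinguish $p$-uniform hypergraphs $(V,F)$ with an independent set of size at least $(1-\frac1{p-1}-\xi)|V|$ from those whose independent sets all have size at most $\xi|V|$.*

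**Theorem 4.** *Fix $c$, $\sigma$ and constants $\epsilon,C>0$. Unless P = NP, no polynomial-time algorithm always finds an EF$c$ allocation of welfare at least $(\alpha+\epsilon)\mathrm{OPT}_c-(n+m)^C$. This holds even for anchored, $\sigma$-ample instances encoded in unary.*

*Proof.* Let $B=\sigma+c+1$, so that $\alpha B=B-1$. Choose $p$ large and then $\xi\in(0,1)$ small, such that
$$(\alpha+\epsilon)B\Bigl(1-\frac1{p-1}-\xi\Bigr)-\xi>B-1+\xi(pB+1).\tag{2}$$
Let $(V,F)$ be an instance of Proposition 3, and let $R=pB$. We create a good $g_v$ for every $v\in V$, a good $g_f$ for every $f\in F$, and one further good $g_0$. Every vertex $v$ has the following agents.

- One *worker* demands one copy each of $g_0$, of $g_v$, and of every $g_f$ with $v\in f$.
- $R$ *guards* each demand $\theta$ times the demand vector of this worker.

The numbers $n$ and $m$ do not depend on $\theta$, and we set $\theta=\lceil(2p\sigma R+(n+m)^C)/\xi\rceil$. Every good $g_v$ and $g_f$ has $q=p\sigma(R\theta+1)$ copies, and $g_0$ has $q|V|$ copies. The instance is anchored and $\sigma$-ample, and all numbers are polynomially bounded.

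Write $t_v$ for the utility of the worker of $v$. The *load* of $v$ is $t_v$ plus $\theta$ times the total utility of its guards. A vector is affordable if and only if every vertex has load at most $q$ and every hyperedge has total load at most $q$. Because of the goods $g_v$, agents of different vertices have $\gamma_{ik}=0$.

In the forward direction, let $I$ be an independent set of size at least $(1-\frac1{p-1}-\xi)|V|$. For $v\in I$, give utility $B\theta-1$ to the worker and $\sigma$ to each guard. All other agents get $0$. A guard of $v\in I$ values its worker's bundle at $B-1=\sigma+c$. The worker values a guard's bundle at $\sigma\theta\le B\theta-1$. Hence the vector is $c$-fair. It is affordable, since a hyperedge contains at most $p-1$ vertices of $I$, and
$$(p-1)(\sigma R+B)\theta\le p\sigma R\theta\le q.$$
Thus, $\mathrm{OPT}_c\ge B\theta|I|$.

In the reverse direction, suppose that all independent sets have size at most $\xi|V|$, and let $\mathbf t$ be affordable and $c$-fair. Every guard of $v$ has utility greater than $t_v/\theta-c-1$. Call $v$ *high* if $t_v\ge(B-1)\theta$. The guards of a high vertex have utility at least $\sigma$, so its load is at least $\sigma R\theta+\sigma\theta>q/p$. Hence the high vertices form an independent set.

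Moreover, every vertex satisfies $R(t_v-(c+1)\theta)\le q$. This gives
$$t_v\le p\sigma\theta+1+(c+1)\theta\le pB\theta.$$
Its guards have total utility at most $q/\theta\le2p\sigma R\le\xi\theta$. Therefore,
$$\mathrm{OPT}_c\le\theta|V|\bigl(B-1+\xi pB+\xi\bigr).$$
Since $(n+m)^C\le\xi\theta|V|$, inequality (2) shows that the supposed algorithm distinguishes the two cases. ∎

### 3.2 A Matching Algorithm

We relax integrality and obtain the following linear program, denoted by $\mathrm{LP}_c$:
$$\max\sum_is_i\quad\text{s.t.}\quad\gamma_{ik}s_k\le s_i+c+1\ \ \forall i,k,\qquad\sum_is_i\mathbf d_i\le\mathbf q,\qquad\mathbf s\ge\mathbf 0.$$
Its value is at least $\mathrm{OPT}_c$. Rounding a solution down gives a $(c+1)$-fair vector and loses at most $n$. The difficulty is to remove the last task of envy.

**Algorithm.** Given a feasible solution $\mathbf s$, let $r_i=\max_k\gamma_{ik}s_k$. This is the fractional value to $i$ of its favourite bundle. Define the caps
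$$z_i=\begin{cases}s_i,&\sigma=1,\\ \alpha s_i+(1-\alpha)\sigma,&\sigma\ge2,\end{cases}$$
and return $t_i=\lfloor\min\{\alpha r_i,z_i\}\rfloor$.

**Lemma 5.** *Suppose that $\sigma=1$ or that the instance is $\sigma$-ample. Then $\mathbf t$ is affordable and $c$-fair, and $\alpha s_i-1<t_i\le z_i$ for every agent $i$.*

*Proof.* By (1) and the constraints of $\mathrm{LP}_c$,
$$s_i\le r_i\le s_i+c+1\qquad\text{and}\qquad\gamma_{ik}r_k\le r_i.$$
Both $\alpha r_i$ and $z_i$ are at least $\alpha s_i$, which gives the bounds on $t_i$. The vector $\mathbf z$ is either $\mathbf s$ or a convex combination of the affordable vectors $\mathbf s$ and $(\sigma,\dots,\sigma)$. So $\mathbf t\le\mathbf z$ is affordable.

We claim that $\alpha r_i<t_i+c+1$. This is clear if $t_i=\lfloor\alpha r_i\rfloor$, so let $t_i=\lfloor z_i\rfloor$. If $\sigma=1$, then $s_i<t_i+1$ and $\alpha(c+2)=c+1$, so
$$\alpha r_i<\alpha(t_i+c+2)\le t_i+c+1.$$
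If $\sigma\ge2$, we use the identity $\alpha(c+1)=(1-\alpha)\sigma+c$ to get
$$\alpha r_i\le\alpha s_i+\alpha(c+1)=z_i+c<t_i+c+1.$$
This proves the claim. It follows that $\gamma_{ik}t_k\le\alpha\gamma_{ik}r_k\le\alpha r_i<t_i+c+1$ for all $i,k$. ∎

Applying Lemma 5 to an optimal solution of $\mathrm{LP}_c$, and then Lemma 2, gives the following result.

**Theorem 6.** *For every instance, an EF$c$ partial allocation of welfare at least $\frac{c+1}{c+2}\mathrm{OPT}_c-n$ can be computed in polynomial time. For $\sigma$-ample instances, the factor improves to $\frac{\sigma+c}{\sigma+c+1}$. On anchored instances, the allocation can be made complete.*

## 4 A Fixed Number of Goods

A cluster typically has few types of resources, whereas Theorem 4 uses many. We now consider fixed $m$ and exact envy-freeness.

### 4.1 Hardness for Four Goods

Let $F$ be a multiset of $p$-tuples over a vertex set $V$. We write $\mathrm{dens}(\kappa)$ for the largest number of tuples that lie entirely within a set of $\kappa$ vertices. We use the following consequence of Khot's quasi-random PCP, in which the vertices are the proof bits and the tuples are the tests.

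**Proposition 7 (Khot [12]).** *For every $\eta>0$, there are an integer $p\ge2$, constants $1\ge\beta>\beta'>0$, and a bounded-error randomized reduction with the following properties. It maps a SAT formula of size $N$ to such a pair $(V,F)$ in time $2^{O(N^\eta)}$. If the formula is satisfiable, then $\mathrm{dens}(|V|/2)\ge\beta|F|$. Otherwise, $\mathrm{dens}(|V|/2)\le\beta'|F|$.*

**Theorem 8.** *LWMEFA is NP-hard for four goods, even if all demands are positive and the input is in unary. Under the same restrictions, it has no PTAS unless $\mathrm{NP}\subseteq\bigcap_{\eta>0}\mathrm{BPTIME}(2^{N^\eta})$.*

*Proof.* Let $(V,F)$ be given, with $p\ge2$, together with integers $1\le\kappa<|V|$ and $1\le h\le|F|$. Identify the vertices with $1,\dots,|V|$ and the tuples with $1,\dots,|F|$. Let $L=\max\{|V|,|F|\}$, $E=p|F|$ and $R=\lceil E/\kappa\rceil$. Set
$$x^\star=3E+ph,\qquad y^\star=R\kappa,\qquad z^\star=ph,\qquad W=x^\star+y^\star+z^\star,\qquad M=5LW.$$
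We create the following agents.

- Each of the $E$ occurrences of a vertex $v$ in a tuple $f$ has a *worker* with demand $(M+v,\,M-v,\,M+f,\,M-f)$.
- Each vertex $v$ has $R$ *guards* with demand $(4(M+v),\,4(M-v),\,1,\,1)$.
- Each tuple $f$ has $p$ *guards* with demand $(1,\,1,\,4(M+f),\,4(M-f))$.

The supplies are $q_1=q_2=M(x^\star+4y^\star+1)-1$ and $q_3=q_4=M(x^\star+4z^\star+1)-1$. All numbers are positive and polynomially bounded. We show that
$$\mathrm{dens}(\kappa)\ge h\ \Rightarrow\ \mathrm{OPT}\ge W,\qquad\text{and}\qquad\mathrm{dens}(\kappa)\ge h-4(W-\mathrm{OPT}).\tag{3}$$

In the forward direction, let $F'$ consist of $h$ tuples within a set $V'$ of $\kappa$ vertices. Give utility $4$ to the workers of the tuples in $F'$, and $3$ to all other workers. Give utility $1$ to the guards of $V'$ and $F'$, and $0$ to all other guards. The welfare is $W$. Of each of the first two goods, we use at most $(M+L)(x^\star+4y^\star)+z^\star\le q_1$ copies. The last two goods are symmetric.

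Agent $i$ envies a bundle exactly if that bundle contains $(t_i+1)\mathbf d_i$. In every bundle $t_k\mathbf d_k$, the first two coordinates sum to at most $8M$. Equality holds only if they are $(4(M+v),4(M-v))$ for some $v\in V'$. The same holds for the last two coordinates and $F'$. For a worker of utility $4$ or a guard of utility $1$, one of these two sums in $(t_i+1)\mathbf d_i$ exceeds $8M$. For every other agent, $(t_i+1)\mathbf d_i$ contains the coordinate pair of a vertex outside $V'$ or of a tuple outside $F'$, and this pair sums to $8M$. Hence nobody envies.

In the reverse direction, take an optimal affordable fair vector. Let $x$, $y$ and $z$ be the total utilities of the workers, the vertex guards and the tuple guards, respectively. Adding the supply constraints in pairs and using integrality, we get
$$x+4y\le x^\star+4y^\star,\qquad x+4z\le x^\star+4z^\star.\tag{4}$$
Suppose that some worker has utility at least $5$. As $5(M-L)\ge4(M+L)$, fairness forces utility at least $4$ for all workers and at least $1$ for all guards. Then $x\ge4E\ge x^\star$ and $y\ge R|V|>y^\star$, contradicting (4). So every worker has utility at most $4$.

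Let $\Delta=x^\star-x$. By (4), $y\le y^\star+\Delta/4$ and $z\le z^\star+\Delta/4$. Hence $\mathrm{OPT}\le W-\Delta/2$.

Call a worker *full* if its utility is $4$. At least $x-3E=ph-\Delta$ workers are full. Let $V'$ and $F'$ be the vertices and tuples that have a full worker. By fairness, all their guards have positive utility. Therefore,
$$|V'|\le\kappa+\frac{\Delta}{4R},\qquad ph-\Delta\le p|F'|\le ph+\frac\Delta4.$$
In particular, $\Delta\ge0$ and $|F'|\ge h-\Delta/2$. Also, at most $5\Delta/4$ workers of tuples in $F'$ are not full. So at least $h-7\Delta/4$ tuples have only full workers, and these tuples lie within $V'$.

If $|V'|>\kappa$, delete the $|V'|-\kappa$ vertices of $V'$ with the fewest occurrences. On average, they have at most $E/\kappa\le R$ occurrences, so we lose at most $\Delta/4$ tuples. Thus $\mathrm{dens}(\kappa)\ge h-2\Delta$, which completes the proof of (3).

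For NP-hardness, let $(V,F)$ be a graph and $h=\binom\kappa2$. By (3), $\mathrm{OPT}\ge W$ if and only if the graph has a clique of size $\kappa$.

For the second statement, take $(V,F)$ from Proposition 7, and repeat all tuples equally often so that $|F|\ge|V|$. Let $\kappa=|V|/2$ and $h=\lceil\beta|F|\rceil$. Then $W\le7p|F|$. By (3), a satisfiable formula gives $\mathrm{OPT}\ge W$, and an unsatisfiable one gives $\mathrm{OPT}\le\bigl(1-\frac{\beta-\beta'}{28p}\bigr)W$. A PTAS would therefore decide SAT in randomized time $2^{O(N^\eta)}$ for every $\eta>0$. ∎

### 4.2 Hardness Beyond One Half

For a vertex set $S$ in a regular graph, let $\Phi(S)$ be the probability that a random neighbour of a random vertex of $S$ lies outside $S$.

**Small Set Expansion Hypothesis (SSEH) [13].** For every $\eta>0$, there is $\delta>0$ such that the following two cases are NP-hard to distinguish for a regular graph with vertex set $V$. In a *yes-instance*, some set $S$ of size $\delta|V|$ has $\Phi(S)\le\eta$. In a *no-instance*, every set $S$ of size $\delta|V|$ has $\Phi(S)\ge1-\eta$.

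A *random star* consists of a uniformly random centre $v$ and $r$ independent random neighbours $w_1,\dots,w_r$ of $v$, called its leaves. Each leaf is uniform on $V$. Sets $X_1,\dots,X_r\subseteq V$ *hit* the star if $w_i\in X_i$ for some $i$.

**Lemma 9.** *Let $\eta=1/(4(r+1)^2)$ and $h=\delta|V|\ge2$. In a yes-instance, the sets $X_1=\dots=X_r=S$ hit a random star with probability at most $2\delta$. In a no-instance, any sets $X_1,\dots,X_r$ of size at least $h$ hit it with probability at least $r\delta/4$.*

*Proof.* In a yes-instance, the probability is at most
$$\Pr[v\in S]+\sum_i\Pr[v\notin S,\ w_i\in S]\le\delta+r\eta\delta\le2\delta.$$

In a no-instance, let $e(U)=\Pr[v\in U,\ w_1\in U]$. Every set of size $h$ has $e\le\eta\delta$. Consider a set $U$ with $h\le|U|\le(r+1)h$. A random $h$-subset of $U$ contains a given edge within $U$ with probability at least $1/(2(r+1)^2)$. Hence $e(U)\le2(r+1)^2\eta\delta=\delta/2$.

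We may assume that $|X_i|=h$ for all $i$. Let $p_i(v)$ be the fraction of the neighbours of $v$ that lie in $X_i$, so that $\mathbb E[p_i]=\delta$. By Markov's inequality, $Z_i=\{v:p_i(v)>1/r\}$ has size at most $rh$. Let $p_i'$ be $0$ on $Z_i$ and equal to $p_i$ elsewhere. Then
$$\mathbb E[p_i']\ge\delta-e(X_i\cup Z_i)\ge\delta/2.$$
As $\sum_ip_i'(v)\le1$, a star with centre $v$ is hit with probability at least $1-\exp(-\sum_ip'_i(v))\ge\frac12\sum_ip_i'(v)$. Averaging over $v$ gives the bound $r\delta/4$. ∎

**Theorem 10.** *Assume SSEH. For every $\epsilon>0$, there is a constant $m$ such that approximating LWMEFA within $1/2+\epsilon$ is NP-hard on anchored instances with $m$ goods, encoded in binary.*

*Proof.* We may assume $\epsilon<1/2$. Let $\xi=\epsilon/4$ and $r=\lceil32/\xi^2\rceil$. Take $\eta$ from Lemma 9 and $\delta$ from SSEH. Consider a $D$-regular graph on $V=\{1,\dots,\nu\}$, and let $h=\delta\nu$.

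Graphs with $h<2$ have a bounded number of vertices, so assume $h\ge2$. We may also assume $\delta\le4/r\le\xi/8$, since otherwise Lemma 9 shows that the graph is not a no-instance. Let $\ell=\lfloor\xi/(2\delta)\rfloor$. Then $\ell-1\ge\xi/(4\delta)$, and hence
$$2\delta\ell\le\xi,\qquad(1-r\delta/4)^{\ell-1}\le e^{-r\xi/16}\le\xi.\tag{5}$$

Let $\Omega$ be the set of the $(\nu D^r)^\ell$ equally likely outcomes of $\ell$ independent random stars. List the leaves of an outcome, star by star, as $w_1,\dots,w_L$, where $L=r\ell$. We call the indices $1,\dots,L$ *slots*. We create a good $g_0$ and three goods for every slot, so $m=3L+1$ depends only on $\epsilon$. The agents are as follows.

- Every outcome has a *worker*. It demands one copy of $g_0$, and $(1,2^{w_i},2^{\nu-w_i})$ copies of the goods of slot $i$, for every $i$.
- Every pair $(i,v)$ of a slot and a vertex has $R=2|\Omega|$ *guards*. Each demands $\theta$ copies of $g_0$, and $\theta\cdot(1,2^v,2^{\nu-v})$ copies of the goods of slot $i$.

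Here $\theta=\lceil n/\xi\rceil$. The first good of every slot has $R\theta(\nu-h+1)-1$ copies. Every other good has enough copies for $2\theta$ tasks of every agent. The instance is anchored and has polynomial size.

In the forward direction, let $S$ be the set of a yes-instance. The guards of $(i,v)$ get utility $1$ if $v\notin S$, and $0$ otherwise. A worker gets $2\theta-1$ if none of its leaves is in $S$, and $\theta-1$ otherwise. Of the first good of a slot, the guards use $R\theta(\nu-h)$ copies and the workers use fewer than $R\theta$. So the vector is affordable.

Agents with equal demands get equal utilities. The remaining pairs have no envy either.

- Two workers with different leaf sequences have $\gamma\le1/2$, so each values the other's bundle at most $\theta-1$.
- A worker values a guard's bundle at $0$, as this bundle has goods of only one slot.
- Guards of different pairs have $\gamma\le1/2$, so they value each other's bundles at $0$.
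- A guard of $(i,v)$ values a worker's bundle at most $1$. The value is $1$ only if $w_i=v$ and the worker has utility $2\theta-1$. In that case $v\notin S$, so the guard has utility $1$.

By Lemma 9 and (5), at most a $\xi$ fraction of the workers have a leaf in $S$. Thus,
$$\mathrm{OPT}\ge|\Omega|\bigl((2-\xi)\theta-1\bigr)\ge(2-2\xi)\theta|\Omega|.$$

In the reverse direction, consider a no-instance and an affordable fair vector. All guards of $(i,v)$ have the same utility $\tau_i(v)$. The first good of slot $i$ gives $\sum_v\tau_i(v)\le\nu-h$. So $X_i=\{v:\tau_i(v)=0\}$ has size at least $h$, and the guards have total utility at most $RL\nu\le n$.

The guards of $(i,w_i)$ do not envy a worker with leaves $w_1,\dots,w_L$. Hence this worker has utility less than $\theta(1+\min_i\tau_i(w_i))$. The minimum is at most $\tau_1(w_1)$, whose mean over $\Omega$ is at most $1$. It is $0$ if any of the last $\ell-1$ stars is hit by the sets $X_i$ of its slots. As the stars are independent, Lemma 9 and (5) give $\mathbb E[\min_i\tau_i(w_i)]\le\xi$. Therefore,
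$$\mathrm{OPT}\le(1+\xi)\theta|\Omega|+n\le(1+2\xi)\theta|\Omega|.$$
Since $(1/2+\epsilon)(2-2\xi)>1+2\xi$, a $(1/2+\epsilon)$-approximation distinguishes the two cases. ∎

### 4.3 Algorithms Without Additive Loss

Theorem 6 says little when $\mathrm{OPT}$ is small compared with $n$. We now recover the tasks lost in rounding by spending the copies saved in halving.

A *task* is a pair $(i,a)$ of an agent and a positive integer. Its *position* is $a\mathbf d_i$. It lies *below* a vector $\mathbf y$ if $a\mathbf d_i\le\mathbf y$, where equality is allowed. We identify an integral vector $\mathbf t$ with the set of tasks $\{(i,a):a\le t_i\}$.

By (1), the fair vectors are exactly the finite *down-closed* sets of tasks: with any task, they contain all tasks below its position. In particular, a union of fair vectors is fair, and a fair vector contains all or none of the tasks at any position.

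We will charge a task $(i,a)$ its whole position $a\mathbf d_i$, although it uses only $\mathbf d_i$. Under this charge, replacing a task by one below it never costs more.

**Lemma 11.** *Let $\mathbf t^-\le\mathbf t^+$ be fair vectors. Suppose that every task of $\mathbf t^+$ outside $\mathbf t^-$ is at a position with at most $\mu$ tasks. Given a feasible solution $\mathbf s$ of $\mathrm{LP}_0$ with $\mathbf t^-\le\mathbf s\le\mathbf t^+$, we can find an affordable fair vector of welfare at least*
$$\frac12\sum_is_i-(m+1)\mu$$
*in time polynomial in the input size and $\sum_it_i^+$.*

*Proof.* Apply Lemma 5 with $c=0$ and $\sigma=1$, and let $\mathbf b$ be the union of the result with $\mathbf t^-$. Then $\mathbf b$ is fair, and $s_i/2-1<b_i\le s_i$. Let $f_i=\max\{0,s_i/2-b_i\}\in[0,1)$ be the deficit of agent $i$. We have
$$b_i+f_i(b_i+1)\le s_i.\tag{6}$$
This is clear if $f_i=0$. Otherwise, $s_i=2b_i+2f_i\ge b_i+f_ib_i+f_i$.

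Let $Y$ be the set of positions of the tasks of $\mathbf t^+$ outside $\mathbf b$. For $\mathbf y\in Y$, let $n_{\mathbf y}\le\mu$ be the number of tasks at $\mathbf y$. All of these tasks belong to $\mathbf t^+$, and none belongs to $\mathbf b$. Consider the linear program
$$\min\sum_{\mathbf y\in Y}x_{\mathbf y}\|\mathbf y\|_1\quad\text{s.t.}\quad\sum_{\mathbf y}x_{\mathbf y}=\sum_if_i,\quad\sum_{\mathbf y}x_{\mathbf y}\,\mathbf y\le\sum_if_i(b_i+1)\mathbf d_i,\quad0\le x_{\mathbf y}\le n_{\mathbf y}.$$
If $f_i>0$, then $b_i<s_i\le t_i^+$, so $(b_i+1)\mathbf d_i\in Y$. Placing mass $f_i$ on this position for every such $i$ gives a feasible solution.

Let $\mathbf x$ be an optimal vertex, and call $\mathbf y$ *saturated* if $x_{\mathbf y}=n_{\mathbf y}$. Let $\mathbf t$ consist of $\mathbf b$ and all tasks at saturated positions.

We first show that $\mathbf t$ is fair. Let $\mathbf y$ be saturated, and let $\mathbf y'\in Y$ satisfy $\mathbf y'\le\mathbf y$ and $\mathbf y'\ne\mathbf y$. Then $\mathbf y'$ is saturated too. Otherwise, moving a little mass from $\mathbf y$ to $\mathbf y'$ would preserve feasibility and decrease the objective. Every task below $\mathbf y$ belongs to $\mathbf t^+$, so it is either in $\mathbf b$ or at a saturated position. Thus, $\mathbf t$ is down-closed.

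Next, every added task uses at most its position. By (6),
$$\sum_it_i\mathbf d_i\le\sum_ib_i\mathbf d_i+\sum_{\mathbf y}x_{\mathbf y}\,\mathbf y\le\sum_is_i\mathbf d_i\le\mathbf q.$$

Finally, the program has $m+1$ constraints besides the bounds on its variables. So at most $m+1$ coordinates of $\mathbf x$ lie strictly between their bounds. Hence
$$\sum_it_i\ge\sum_i(b_i+f_i)-(m+1)\mu\ge\frac12\sum_is_i-(m+1)\mu.\qquad∎$$

The remaining loss comes from positions shared by many tasks, e.g., when many agents have the same demands. An optimal solution uses few such positions, so we can guess them.

**Theorem 12.** *For every $\epsilon\in(0,1/2)$, an envy-free partial allocation of welfare at least $(1/2-\epsilon)\mathrm{OPT}$ can be computed in time $(n/\epsilon)^{O(m/\epsilon)}$ times a polynomial in the input size. On anchored instances, it can be made complete.*

*Proof.* We compute several affordable fair vectors and return the best one. The first comes from Theorem 6. It suffices if $\mathrm{OPT}\ge n/\epsilon$ or $\mathrm{OPT}=0$.

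Next, we try every positive integer $W<n/\epsilon$. Let $\mu=\epsilon W/(m+1)$, and call a position *crowded* if it has more than $\mu$ tasks. We try every set $\Pi$ of at most $(m+1)/\epsilon$ positions $a\mathbf d_i$ with $a\le W$. Let $\mathbf t^-$ consist of the tasks below some position in $\Pi$. Let $\mathbf t^+$ consist of the tasks whose position $\mathbf y$ satisfies both of the following conditions:

- at most $W$ tasks lie below $\mathbf y$;
- every task below $\mathbf y$ at a crowded position belongs to $\mathbf t^-$.

Both sets are down-closed, and $t_i^+\le W$ for all $i$. They can be computed in time polynomial in the input size and $W$, since the tasks below $\mathbf y$ are the pairs $(k,a)$ with $a\le u_k(\mathbf y)$. No task of $\mathbf t^+$ outside $\mathbf t^-$ is at a crowded position. We solve $\mathrm{LP}_0$ with the additional constraints $\mathbf t^-\le\mathbf s\le\mathbf t^+$. If it is feasible, we apply Lemma 11 to an optimal solution.

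Suppose that $0<\mathrm{OPT}<n/\epsilon$, and let $\mathbf t^\star$ be optimal. Consider the guess $W=\mathrm{OPT}$. Since $\mathbf t^\star$ contains all tasks at each of its positions, at most $W/\mu=(m+1)/\epsilon$ of these positions are crowded. When $\Pi$ is the set of these crowded positions, we have $\mathbf t^-\le\mathbf t^\star\le\mathbf t^+$. The linear program then has value at least $\mathrm{OPT}$, and Lemma 11 gives welfare at least $(1/2-\epsilon)\mathrm{OPT}$.

There are $(n/\epsilon)^{O(m/\epsilon)}$ guesses, and Lemma 2 turns the best vector into an allocation. ∎

Without guessing, we obtain a polynomial running time for all $m$.

**Theorem 13.** *An envy-free partial allocation of welfare at least $\mathrm{OPT}/(2m+4)$ can be computed in polynomial time. On anchored instances, it can be made complete.*

*Proof.* Let $w$ be the welfare obtained from Theorem 6, so that $\mathrm{OPT}\le2(w+n)$. If $w\ge n$, then $w\ge\mathrm{OPT}/4$ and we are done. Otherwise, $\mathrm{OPT}<4n$.

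The *closure* of a task is the fair vector of all tasks below its position. Let $\mathbf t^+$ consist of the tasks whose closure is affordable. This set is down-closed and contains every affordable fair vector. Its tasks $(i,a)$ have $a<4n$, so it can be computed in polynomial time.

Let $\mu$ be the largest welfare of an affordable closure, or $0$ if there is none. Every position of $\mathbf t^+$ has at most $\mu$ tasks. We solve $\mathrm{LP}_0$ with $\mathbf s\le\mathbf t^+$ and apply Lemma 11 with $\mathbf t^-=\mathbf 0$. This gives welfare at least $\mathrm{OPT}/2-(m+1)\mu$. Either this vector or the best affordable closure has welfare at least $\mathrm{OPT}/(2m+4)$. ∎

The dependence on $m$ is nearly optimal, by a packing construction of Chekuri et al. [17]. Given a graph on $n\ge2$ vertices, create a good for every vertex and one common good, each with $n$ copies. Agent $v$ demands $n$ copies of its own good, one copy of each neighbour's good, and one copy of the common good. The affordable integral vectors are the indicators of independent sets, and all of them are fair. Independent Set is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon>0$ [18]. So unless P = NP, the divisor $2m+4$ cannot be replaced by $m^{1-\epsilon}$, nor the additive loss in Theorem 6 by $n^{1-\epsilon}$.

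## 5 Outlook

Up to an additive loss of one task per agent, envy-freeness lowers the best polynomial-time approximation factor from $1$ to $1/2$, unless P = NP. Under SSEH, $1/2$ is also the limit of the best factor for $m$ goods as $m$ grows.

Several questions remain. For four goods, our results leave a gap between $1/2$ and $1$. Theorem 10 uses exponentially large demands, so a better constant may be possible for every fixed $m$ with unary input. Finally, when many agents are identical and $\mathrm{OPT}$ is small, Theorem 12 relies on enumeration. Can its guarantee be achieved in time $f(m,\epsilon)$ times a polynomial in the input size?
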